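# When Does Inherent Communication Noise Keep LQR Preferences Private? A Sharp Threshold and a Mechanism with Exact Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-integrator agents that reach a formation over noisy wireless links while hiding their Linear Quadratic Regulator (LQR) weighting ratios from an eavesdropper at the transmitters. No artificial noise is allowed. Ma, Spurgeon, Li and Chen proposed a controller with a vanishing penalty factor $c(t)$, gave a sufficient condition for infinite-horizon differential privacy on trees, and concluded that such privacy excludes exact convergence. Two results are proved here, for all connected undirected graphs and realisable formations. First, the two goals are compatible. Given a public box containing the initial states and the formation, and any path-loss exponent $\alpha>1$, a filtered-reference LQR mechanism meets every prescribed $(\epsilon,\delta)$ with $\epsilon,\delta>0$ over an infinite horizon. Its tracking error tends to zero almost surely, and in mean square at rate $O(1/t)$. Second, the privacy of the original controller is characterised for $\alpha\le2$ and every positive vanishing $c(t)$. If $\sum_t(\sum_{q\ge t}c(q))^2<\infty$, every $\delta>0$ is attained with a finite $\epsilon$. Otherwise, distinct adjacent databases can be told apart with probability one. For $c(t)=(t+1)^{-p}$ the exact condition is $p>3/2$, where the earlier condition required $p>2$.

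**Index Terms:** differential privacy, communication noise, formation control, linear quadratic regulator.

## I. Introduction

Agents that cooperate over a wireless network disclose their motion to anyone who listens. Their motion in turn reflects how they weigh accuracy against control effort. Differential privacy (DP) [4] measures how much a listener can learn about such preferences.

Most private consensus and optimisation schemes inject noise, and many lose accuracy as a result [5], [6]. Wang and Nedić [7] combine exact convergence with a finite privacy budget, using a weakening coupling and injected noise of tunable variance. Injected noise has also been used to protect LQR weights [3]. Channel noise cannot be tuned, but it can still provide privacy, as in wireless federated learning [8] and in the protection of formation offsets [2].

The closest work is that of Ma, Spurgeon, Li and Chen [1], who use channel noise to protect LQR weighting ratios. Their controller, called the *penalty mechanism* below, multiplies the tracking cost by a public factor $c(t)\to0$. For trees and $1<\alpha\le2$, Theorem 2 of [1] states a bounded infinite-horizon budget under the condition

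$$c\in\ell_1,\qquad \delta'_t\in\ell_1,\qquad \sqrt{c(t)}\,\mathcal Q^{-1}(\delta'_t)\in\ell_1,\tag{1}$$

where $\mathcal Q$ is the Gaussian tail function and $\delta'_t\in(0,1/2)$. Exact convergence is obtained there only for $c\notin\ell_1$, and the two goals are declared incompatible. The case $\alpha>2$ is left open.

Two questions follow. *What is the true privacy boundary of the penalty mechanism? Does the conflict with exact convergence come from the channel or from the controller?* Both are answered here for the channel and eavesdropper of [1], on any connected undirected graph with a realisable formation. The contributions are as follows.

1. **Exact convergence with an arbitrarily small budget.** The vanishing gain is moved from the cost into a public filter, and each agent tracks the filter output with its own unscaled LQR. Given a public box containing the initial states and the formation, this achieves exact convergence and any prescribed $(\epsilon,\delta)$ with $\epsilon,\delta>0$. Every $\alpha>1$ is covered, including $\alpha>2$ (Theorems 1 and 2).

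2. **A necessary and sufficient condition for the penalty mechanism.** For $\alpha\le2$ and any positive $c(t)\to0$, infinite-horizon privacy holds exactly when the tail sums of $c$ are square summable (Theorem 3). For nonincreasing $c$, this condition is strictly weaker than (1). The theorem also shows that (1) is not sufficient for general $c$ (Example 2).

Several ingredients are borrowed. The filter is a projected stochastic approximation consensus recursion [9]–[11], and separating reference generation from local tracking is standard in synchronisation [12]. Comparing two executions along one transcript follows [6], and the martingale bound on privacy loss is of the kind used in [13]. Absorbing a discrepancy in hidden noise is in the spirit of [14]. The test in Theorem 3 uses bias compensation from errors-in-variables identification [15], and the form of the dichotomy goes back to Kakutani [16]. No theorem of [1] is used in the proofs.

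Section II sets out the model, Section III contains the results and their proofs, Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. $\mathcal F_t$ is generated by all noise before time $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$, $\|Z\|_{L^p|t}=(\mathbb E_t\|Z\|^p)^{1/p}$ and $\|Z\|_{\ell_2}^2=\sum_t\|Z(t)\|^2$. The relation $f\lesssim g$ means $f\le Mg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants $M$ are deterministic and may depend on the model data, the moment order and the sequence $c$. They never depend on time or on the parameter $t_0$ introduced below. Kronecker products with $I_n$ are suppressed.

## II. Problem Formulation and Preliminaries

### A. Multi-agent Systems

There are $N\ge2$ agents with deterministic initial states and dynamics

$$x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t)\in\mathbb R^n.\tag{2}$$

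The graph has $N_{\mathcal E}$ edges, incidence matrix $B$ and Laplacian $\mathcal L=B^\top B$. Agent $i$ has neighbour set $\mathcal N_i$ and degree $\nu_i$. The desired value of $x_i-x_j$ is $d_{ij}$.

**Assumption 1.** The graph is undirected and connected, and there is $x^\circ$ with $d_{ij}=x_i^\circ-x_j^\circ$ on every edge.

On a tree, such an $x^\circ$ exists for all antisymmetric offsets, so the setting of [1] is included. Put $\tilde x=x-x^\circ$. The tracking error is $\xi=B\tilde x$.

### B. Communication Noise Model

On the link from $j$ to $i$, the emitted signal $y_{ij}$ and the equalised received signal $\hat x_{ij}$ are

$$y_{ij}(t)=x_j(t)+w_{ij}(t),\qquad \hat x_{ij}(t)=y_{ij}(t)+\frac{\sqrt{z_i}\,\|x_i(t)-x_j(t)\|^{\alpha/2}}{C_0X_{ij}(t)}\,\zeta_{ij}(t).\tag{3}$$

**Assumption 2.** The constants $\alpha,C_0,s_j,z_i$ are positive. The noises satisfy $w_{ij}(t)\sim\mathcal N(0,s_jI)$ and $\zeta_{ij}(t)\sim\mathcal N(0,I)$. The shadowing vectors $X(t)$ are identically distributed, with $\ln X_{ij}(t)\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. All $w_{ij}(t)$, $\zeta_{ij}(t)$ and $X(t)$ are mutually independent.

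This is the channel of [1]. Write $\eta_i=\sum_{j\in\mathcal N_i}(\hat x_{ij}-x_j)$ and $\bar x_i=\nu_i^{-1}\sum_{j\in\mathcal N_i}(\hat x_{ij}+d_{ij})$.

### C. Finite-Horizon LQR-Based Cooperative Control

Agent $i$ has positive definite diagonal weights $Q_i,R_i$ drawn from finite sets. Its private ratio is $S_i=R_i^{-1}Q_i$. Let $\underline S$ be the smallest admissible diagonal entry of any ratio. For a target $\bar x$, a factor $c>0$ and a horizon $T\ge1$, consider the cost

$$\sum_{q=0}^{T-1}\Big(\|u_i(t+q)\|_{R_i}^2+c\,\nu_i\|x_i(t+q+1)-\bar x\|_{Q_i}^2\Big).\tag{4}$$

By dynamic programming in each coordinate, the first optimal input is $\kappa(c\nu_iS_i)(\bar x-x_i(t))$. Here $\kappa=\kappa_T$ acts on the diagonal entries, and

$$\kappa_0=0,\qquad \kappa_{m+1}(\omega)=\frac{\omega+\kappa_m(\omega)}{1+\omega+\kappa_m(\omega)}.$$

By induction, $\kappa$ is smooth, strictly increasing and concave on $[0,\infty)$, with $\kappa(0)=0$, $\kappa'(0)=T$ and $\kappa<1$.

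The penalty mechanism, which is Algorithm 1 of [1], takes $\bar x=\bar x_i(t)$ and $c=c(t)$. Thus

$$u_i(t)=G_i(t)v_i(t),\qquad G_i(t)=\nu_i^{-1}\kappa(c(t)\nu_iS_i),\qquad v_i=\nu_i(\bar x_i-x_i)=-(\mathcal L\tilde x)_i+\eta_i.\tag{5}$$

### D. On Differential Privacy

As in [1], the eavesdropper is co-located with the transmitters, where the receiver term of (3) is absent. It therefore records the *transcript* $y=(y_{ij}(t))_{t\ge0}$ on all links. It knows the whole model, including the initial states.

**Definition 1.** Databases $D=(S_i)_i$ and $D'=(S_i')_i$ are adjacent if they differ for at most one agent $i$, and $\|S_i-S_i'\|\le\theta_1$, where $\theta_1>0$ is fixed.

**Definition 2.** A mechanism is $(\epsilon,\delta)$-DP if $\mathbb P_D(y\in\mathcal H)\le e^\epsilon\,\mathbb P_{D'}(y\in\mathcal H)+\delta$ for all adjacent $D,D'$ and all measurable sets $\mathcal H$ of infinite transcripts.

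**Lemma 1.** Suppose that, for every ordered adjacent pair and every large $t_f$, the signals $y(0),\dots,y(t_f)$ are part of a random element whose log-likelihood ratio $\ln(d\mathbb P_D/d\mathbb P_{D'})$ exceeds $\epsilon$ with $\mathbb P_D$-probability at most $\delta$. Then the mechanism is $(\epsilon,\delta)$-DP.

*Proof.* Splitting on whether the log-likelihood ratio exceeds $\epsilon$ gives the inequality for events involving finitely many rounds. The monotone class theorem extends it to all events. ∎

**Lemma 2.** The following standard facts hold.

(a) If $p\ge2$ and $\mathbb E[Y\mid Z]=0$ for random vectors $Y,Z\in L^p$, then $\|Z+Y\|_{L^p}^2\le\|Z\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2$ (see [17]). The same holds conditionally.

(b) If $V_t,a_t,b_t\ge0$ are adapted, $\mathbb E_tV_{t+1}\le(1+a_t)V_t+b_t$, and $\sum_t(a_t+b_t)<\infty$ a.s., then $V_t$ converges a.s. to a finite limit [18].

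(c) A square-integrable martingale converges a.s. on the event that its predictable quadratic variation stays bounded. On the complement, it is a.s. of smaller order than that variation [19, Ch. 12].

For (a), note that $u\mapsto\|Z+uY\|_{L^p}^2$ has zero derivative at $0$. By Hölder's inequality, its second derivative is at most $2(p-1)\|Y\|_{L^p}^2$.

### E. Problem Statement

**Problem 1.** Given $\epsilon,\delta>0$, design a distributed LQR mechanism that transmits the true states, injects no noise, and meets two requirements:

1. $\xi(t)\to0$ a.s. and in mean square;
2. the mechanism is $(\epsilon,\delta)$-DP.

The corresponding problem in [1] asks only for convergence to some random limit and for some finite budget.

## III. Main Results

### A. Filtered-Reference LQR Cooperative Mechanism

Fix a public box $\Omega=[-\bar R,\bar R]^n$ containing every $x_i(0)$ and $x_i^\circ$. Such a box always exists, and it does not depend on the private data. Set

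$$A=2NN_{\mathcal E}\ge4,\qquad a(t)=\frac{A}{t+t_0},\qquad t_0\ge A,\qquad \Gamma_i=\kappa(\nu_iS_i).$$

**Algorithm (filtered mechanism).** Agent $i$ starts from $r_i(0)=x_i(0)$ and does the following at each time $t$.

1. It transmits $x_i(t)$, receives the signals (3), and forms $g_i(t)=\bar x_i(t)-r_i(t)$.
2. It updates its reference by Euclidean projection:
$$r_i(t+1)=\mathrm{Proj}_\Omega\big[r_i(t)+a(t)g_i(t)\big].\tag{6}$$
3. It applies the first optimal input of (4) with $c=1$ and target $r_i(t+1)$:
$$u_i(t)=\Gamma_i\big(r_i(t+1)-x_i(t)\big).\tag{7}$$

**Remark 1.** The private weights act at full strength at every step. They govern how the agent follows its reference, while $a(t)$ sets the pace of the formation. Under (5), the effects of a change of weights accumulate in the state. Under (7), the change mainly alters a tracking lag of order $a(t)$. This lag is square summable even though $\sum_t a(t)=\infty$.

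Some estimates are shared by the next two subsections. Let $\gamma=\kappa(\underline S)$, so that $\gamma I\preceq\Gamma_i\prec I$. Each coordinate of $x_i(t+1)$ is a convex combination of those of $x_i(t)$ and $r_i(t+1)$. Hence all states lie in $\Omega$. With $\varrho=\operatorname{diam}\Omega$, it follows that $\|g_i(t)\|_{L^p}\lesssim1$ for every $p$, and

$$\mathbb E_t\|g_i(t)\|^2\le\bar g^2:=4\varrho^2+n\max_js_j+nC_0^{-2}\varrho^\alpha e^{2\sigma^2}\max_jz_j.\tag{8}$$

Put $\partial r_i(t)=r_i(t+1)-r_i(t)$. Then $\|\partial r_i(t)\|\le a(t)\|g_i(t)\|$, and the lag $\lambda_i=x_i-r_i$ satisfies

$$\lambda_i(t)=-\sum_{q<t}(I-\Gamma_i)^{t-q}\,\partial r_i(q).\tag{9}$$

Since $a(q)\le(1+t-q)a(t)$ for $q\le t$,

$$\sum_{q\le t}(1-\gamma)^{t-q}a(q)\lesssim a(t),\qquad\text{and hence}\qquad\|\lambda(t)\|_{L^p}\lesssim a(t).\tag{10}$$

### B. Convergence Analysis

**Theorem 1.** Under Assumptions 1 and 2, the filtered mechanism satisfies $\xi(t)\to0$ a.s., and

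$$\mathbb E\|\xi(t)\|^2\le M\left(\frac{t_0^2\,\|\xi(0)\|^2}{(t+t_0)^2}+\frac1{t+t_0}\right),\tag{11}$$

where $M$ does not depend on $t$, $t_0$ or the database.

*Proof.* Let $\mathcal S$ be the set of common translates of $x^\circ$ that lie in $\Omega^N$. Define

$$V(t)=\min_{r^*\in\mathcal S}\sum_i\nu_i\|r_i(t)-r_i^*\|^2,\qquad \tilde r=r-x^\circ.$$

In one coordinate, the admissible translations form the nonempty interval $\bigcap_i([-\bar R,\bar R]-x_i^\circ)$. Its left end is at most $\max_i\tilde r_i$, and its right end is at least $\min_i\tilde r_i$. Some admissible translation is therefore within $\max_i\tilde r_i-\min_i\tilde r_i$ of every $\tilde r_i$. Apply Cauchy–Schwarz along a path, sum over the coordinates, and use $\sum_i\nu_i=2N_{\mathcal E}$. This gives

$$V(t)\le A\|B\tilde r(t)\|^2.\tag{12}$$

Let $e=r(t)-r^*$ for the minimiser $r^*$. Then $e$ is bounded, $Be=B\tilde r$, and $\nu_i\mathbb E_tg_i=-(\mathcal Le)_i+\sum_{j\in\mathcal N_i}\lambda_j$. Projection is nonexpansive, so $V(t+1)\le\sum_i\nu_i\|e_i+a(t)g_i\|^2$. By (8) and (12),

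$$\mathbb E_tV(t+1)\le\Big(1-\frac2{t+t_0}\Big)V(t)+Ma(t)\|\lambda(t)\|+Ma(t)^2.\tag{13}$$

Put $m=t+t_0\ge4$, take expectations, and use (10):

$$m(m-1)\,\mathbb EV(t+1)\le(m-1)(m-2)\,\mathbb EV(t)+M.$$

Summation gives $\mathbb EV(t)\lesssim(t_0^2V(0)+t)/(t+t_0)^2$. Now (11) follows from (10), (12) and $\|\xi\|^2\lesssim V+\|\lambda\|^2$.

By (10), the last two terms of (13) are a.s. summable. Lemma 2(b) shows that $V(t)$ converges a.s., and the limit is zero because $\mathbb EV(t)\to0$. Finally, $\sum_t\mathbb E\|\lambda(t)\|^2<\infty$ gives $\lambda(t)\to0$ a.s. ∎

### C. Privacy Analysis

Define

$$\Theta=\frac{\theta_1}{\gamma\underline S},\qquad \mu_0=2A\Theta\bar g\,\max_j\sqrt{\nu_j/s_j},\qquad \mu=\frac{\mu_0}{\sqrt{t_0}}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold with $\alpha>1$. For each integer $k\ge1$ there is a constant $M_k$ such that, for all $t_0\ge A$ and $\delta_0\in(0,1)$, the filtered mechanism is $(\epsilon,\delta)$-DP over the infinite horizon with

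$$\epsilon=\frac{\mu^2}2+\mu\sqrt{2\ln(1/\delta_0)},\qquad \delta=\delta_0+M_kt_0^{-k}.$$

*Proof.* **Step 1: the likelihood ratio.** Let $D,D'$ differ at agent $i$, and put $o(t)=(y(t),\zeta(t),X(t))$. Through (2), (3), (6) and (7), the sequence $o$ causally determines a trajectory $(x,r)$ for $D$ and a trajectory $(x',r')$ for $D'$. Put $\Delta=x'-x$ and $\rho=r'-r$.

Given the past, $y_{lj}(t)$ is Gaussian with mean $x_j(t)$ under $D$ and mean $x_j'(t)$ under $D'$. The pair $(\zeta(t),X(t))$ is independent of $y(t)$ and the past, with the same law in both cases. Under $D$, the log-likelihood ratio of $o(0),\dots,o(t_f)$ is therefore $\frac12\mathcal W_{t_f}+\mathcal M_{t_f}$, where

$$\mathcal W_{t_f}=\sum_{t\le t_f}\sum_j\frac{\nu_j}{s_j}\|\Delta_j(t)\|^2,\qquad \mathcal M_{t_f}=-\sum_{t\le t_f}\sum_j\sum_{l\in\mathcal N_j}\frac{\Delta_j(t)^\top w_{lj}(t)}{s_j}.$$

For every $\vartheta>0$, the process $\exp(\vartheta\mathcal M_t-\vartheta^2\mathcal W_t/2)$ is a martingale of mean one. Markov's inequality with $\vartheta=\sqrt{2\ln(1/\delta_0)}/\mu$ gives

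$$\mathbb P_D\Big(\mathcal M_{t_f}>\mu\sqrt{2\ln(1/\delta_0)},\ \mathcal W_{t_f}\le\mu^2\Big)\le\delta_0.$$

By Lemma 1, it remains to show that $\mathbb P_D(\mathcal W_\infty>\mu^2)\le M_kt_0^{-k}$.

**Step 2: decomposition of the state difference.** By linearity of (7), and by (9),

$$\Delta_j(t)=\sum_{q=1}^t(I-\Gamma_j')^{t-q}\Gamma_j'\rho_j(q)+\mathbf 1_{\{j=i\}}\sum_{q<t}\big[(I-\Gamma_i)^{t-q}-(I-\Gamma_i')^{t-q}\big]\partial r_i(q).\tag{14}$$

In each coordinate, the first convolution kernel has $\ell_1$ norm one. The second has $\ell_1$ norm equal to the absolute value of the corresponding entry of $\Gamma_i^{-1}-(\Gamma_i')^{-1}$. Concavity gives $\kappa'(\omega)\le\kappa(\omega)/\omega$, so $|(1/\kappa)'(\omega)|\le1/(\omega\kappa(\omega))$, and this entry is at most $\Theta$ in absolute value. Young's inequality yields

$$\|\Delta\|_{\ell_2}\le\|\rho\|_{\ell_2}+\Theta\|\partial r_i\|_{\ell_2}.\tag{15}$$

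**Step 3: the reference difference is of lower order.** Both filters receive the same $y$. Their inputs differ only through the distance factor in (3). Let $\bar\alpha=\min\{\alpha,3/2\}\in(1,2)$. The map $u\mapsto u^{\alpha/2}$ is Hölder of order $\bar\alpha/2$ on $[0,\varrho]$. Hence

$$\|\rho(t+1)\|\le\|(1-a(t))\rho(t)+a(t)\phi(t)\|,\qquad \mathbb E_t\phi(t)=0,\qquad \|\phi(t)\|_{L^p|t}\lesssim\|\Delta(t)\|^{\bar\alpha/2}.$$

For $p\ge2$, Lemma 2(a) and Jensen's inequality give

$$\|\rho(t+1)\|_{L^p}^2\le(1-a(t))\|\rho(t)\|_{L^p}^2+Ma(t)^2\|\Delta(t)\|_{L^p}^{\bar\alpha}.\tag{16}$$

It is now shown by induction that, for a constant $K$ independent of $t_0$,

$$\|\rho(t)\|_{L^p}^2\le Ka(t)^{1+\bar\alpha}\qquad\text{for all }t.\tag{17}$$

This holds at $t=0$. If it holds up to time $t$, then $\|\rho(q)\|_{L^p}\le\sqrt K\,a(q)$ for $q\le t$. By (10) and (14), $\|\Delta(t)\|_{L^p}\lesssim(1+\sqrt K)a(t)$. Writing $a=a(t)$, the right side of (16) is then at most

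$$a^{1+\bar\alpha}\big[K(1-a)+M'(1+\sqrt K)^{\bar\alpha}a\big],$$

with $M'$ independent of $K$. Since $\bar\alpha<2$, one can fix $K$ with $M'(1+\sqrt K)^{\bar\alpha}\le K/4$. The bound becomes $Ka^{1+\bar\alpha}(1-3a/4)$. As $a(t+1)\ge a(1-a/A)$ and $A\ge4$, Bernoulli's inequality shows that this is at most $Ka(t+1)^{1+\bar\alpha}$. This proves (17).

**Step 4: tail bounds.** By (17), $\|\rho\|_{\ell_2}^2$ has $L^{p/2}$ norm $O(t_0^{-\bar\alpha})$. Therefore

$$\mathbb P_D\Big(\|\rho\|_{\ell_2}>\frac{A\Theta\bar g}{2\sqrt{t_0}}\Big)\lesssim t_0^{-(\bar\alpha-1)p/2}.$$

Next, $\|\partial r_i\|_{\ell_2}^2\le\sum_ta(t)^2\|g_i(t)\|^2$. By (8), the predictable part of this series is at most $\frac43A^2\bar g^2/t_0$. By Lemma 2(a), its martingale part has $L^p$ norm $O(t_0^{-3/2})$. Therefore

$$\mathbb P_D\Big(\|\partial r_i\|_{\ell_2}>\frac{\sqrt2A\bar g}{\sqrt{t_0}}\Big)\lesssim t_0^{-p/2}.$$

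Outside these two events, (15) gives $\|\Delta\|_{\ell_2}\le2A\Theta\bar g/\sqrt{t_0}$, and so $\mathcal W_\infty\le\mu^2$. Taking $p=2k/(\bar\alpha-1)$ finishes the argument. ∎

**Corollary 1.** Under the assumptions of Theorem 2, let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $k\ge1$. The filtered mechanism solves Problem 1 whenever

$$t_0\ge\max\Big\{A,\ \frac{8\mu_0^2\ln(2/\delta)}{\epsilon^2},\ \Big(\frac{2M_k}{\delta}\Big)^{1/k}\Big\}.$$

Moreover, $\limsup_{t\to\infty}t\,\mathbb E\|\xi(t)\|^2$ has an upper bound independent of $\epsilon$ and $\delta$.

*Proof.* Apply Theorem 2 with $\delta_0=\delta/2$, and then apply Theorem 1. ∎

Stronger privacy thus lengthens the transient but leaves the asymptotic error bound unchanged.

### D. The Privacy Threshold of the Penalty Mechanism

Throughout this subsection, Assumptions 1 and 2 hold with $\alpha\le2$, and $c(t)>0$ tends to zero. The entries of $G_i(t)$ are then of order $c(t)$. Define

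$$C(t)=\sum_{q\ge t}c(q)\in(0,\infty],\qquad U(t)=\sum_{q<t}c(q),\qquad \beta_k=2^k\sum_{2^k\le t<2^{k+1}}c(t)^2.$$

By (5), each coordinate of $\tilde x$, viewed in $\mathbb R^N$, obeys

$$\tilde x(t+1)=(I-G(t)\mathcal L)\tilde x(t)+G(t)\eta(t).\tag{18}$$

Let $\Pi(t,q)$ be the transition matrix of (18), which is row stochastic. Fix $t_*$ such that $\|G(t)\mathcal L\|\le1/2$ for all $t\ge t_*$. Then $\|\Pi(t,t_*)^{-1}\|\le e^{M_0U(t)}$ for some constant $M_0$. If $\beta_k\to0$, then $U(2^k)=o(k)$, because $c$ sums to at most $\sqrt{\beta_k}$ over the $k$th dyadic block.

The following lemma is proved in the Appendix.

**Lemma 3.** The penalty mechanism has the following properties.

(a) For $q\ge t$, $\ \|\xi(q)\|_{L^4|t}+\|\eta(q)\|_{L^4|t}\lesssim1+\|\xi(t)\|$. If $c\in\ell_2$, then $\xi$ is a.s. bounded. If $c\notin\ell_1$, then $\xi(t)\to0$ in mean square.

(b) Suppose $c\in\ell_1$ or $\beta_k\to0$. In each coordinate, $\Pi(t,t_*)^{-1}\tilde x(t)$ converges a.s. to a vector $x^\sharp$ whose law gives zero mass to every affine hyperplane.

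(c) If $c\in\ell_1$, then $x(t)$ converges a.s. Its limit a.s. satisfies $x_i(\infty)\ne x_j(\infty)$ for $i\ne j$, and $\xi(\infty)\ne0$.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\alpha\le2$, and let $c(t)>0$ tend to zero.

(i) If $\sum_tC(t)^2<\infty$, then for every $\delta>0$ there is a finite $\epsilon$ such that the penalty mechanism is $(\epsilon,\delta)$-DP.

(ii) If $\sum_tC(t)^2=\infty$, the transcript laws of any two distinct adjacent databases are mutually singular. If such a pair exists, the mechanism is not $(\epsilon,\delta)$-DP for any $\epsilon<\infty$ and $\delta<1$.

*Proof of (i).* The eavesdropper learns the final state by averaging. The two executions are therefore matched at their endpoint and compared backwards in time. There are finitely many databases, so it suffices to treat one ordered pair $D,D'$, differing at agent $i$.

**Step 1: localisation.** Define the deterministic diagonal matrices

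$$\Xi(t,q)=\prod_{m=t}^q\big(I-\nu_iG_i'(m)\big)^{-1}\,\big(G_i'(q)-G_i(q)\big).$$

Since $c\in\ell_1$, they satisfy $\|\Xi(t,q)\|\lesssim c(q)$. The sequence $\bar\Delta(t)=\sum_{q\ge t}\|\Xi(t,q)v_i(q)\|$ is nonincreasing, and $\|\bar\Delta(t)\|_{L^4}\lesssim C(t)$ by Lemma 3(a).

Let $\mathcal O$ be the open set of configurations in which all positions are distinct. For $t\ge1$ the state has a density, so $x(t)\in\mathcal O$ a.s. By Lemma 3(c), there are a compact set $\mathcal K$, a radius $r_0>0$ and a time $t_1\ge2$ with two properties. The closed $r_0$-neighbourhood of $\mathcal K$ lies in $\mathcal O$, and the event

$$\mathcal A=\{x(t)\in\mathcal K\text{ for all }t\ge t_1,\ \ \bar\Delta(t_1)\le r_0\}$$

has $\mathbb P_D$-probability at least $1-\delta/2$. The constants below may depend on these choices, but not on $t_f$.

**Step 2: change of variables.** Let $Y=(y(0),\dots,y(t_1-1))$, and let $\pi,\pi'$ be the densities of $(Y,x(t_1))$ under $D,D'$. The vector $Y$ has a positive density. Because $z_j>0$ and $x(t_1-1)\in\mathcal O$ a.s., the law of $x(t_1)$ given $Y$ is a mixture of nondegenerate Gaussian laws. Hence, on each compact set, $\pi'(Y,\cdot)$ is bounded below by a positive function of $Y$.

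In this proof put $o(t)=(X(t),y(t),\hat x(t))$. For $x\in\mathcal O$, let $f(o\mid x)$ be the density of one such round with respect to the law of $X$ times Lebesgue measure. It does not depend on the database. For $t_f\ge t_1$, consider

$$\mathcal Z=\big(Y,\,o(t_1),\dots,o(t_f),\,x(t_f+1)\big).$$

Given the $o(t)$, the map $x(t_1)\mapsto x(t_f+1)$ is affine. Its determinant is $J=\prod_{t=t_1}^{t_f}\prod_j\det(I-\nu_jG_j(t))\asymp1$. The likelihood ratio of $\mathcal Z$ is thus

$$\frac{J'}{J}\cdot\frac{\pi(Y,x(t_1))}{\pi'(Y,x'(t_1))}\cdot\prod_{t=t_1}^{t_f}\frac{f(o(t)\mid x(t))}{f(o(t)\mid x'(t))},\tag{19}$$

where $x'$ solves the recursion of $D'$ backwards from $x'(t_f+1)=x(t_f+1)$, with the same $o$. Then $x_j'=x_j$ for $j\ne i$, while $\Delta=x_i'-x_i$ satisfies

$$\Delta(t+1)=(I-\nu_iG_i'(t))\Delta(t)+(G_i'(t)-G_i(t))v_i(t).$$

Consequently,

$$\Delta(t)=-\sum_{q=t}^{t_f}\Xi(t,q)v_i(q),\qquad\|\Delta(t)\|\le\bar\Delta(t).$$

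On $\mathcal A$, the first two factors of (19) are bounded above by a finite random variable that does not depend on $t_f$.

**Step 3: the product.** Let $h(t)=\mathbf 1_{\{x(t)\in\mathcal K\}}\nabla_{x_i}\ln f(o(t)\mid x(t))$. By (3), $h(t)$ is linear in the variables $w_{lj}(t)$ and $\|\zeta_{lj}(t)\|^2-n$, with bounded $\mathcal F_t$-measurable coefficients. Hence $\mathbb E_th(t)=0$ and $\|h(t)\|_{L^4}\lesssim1$. On $\mathcal A$, Taylor's theorem gives

$$\Big|\ln\frac{f(o(t)\mid x'(t))}{f(o(t)\mid x(t))}-h(t)^\top\Delta(t)\Big|\lesssim(1+\|\zeta(t)\|^2)\,\bar\Delta(t)^2.$$

The sum of the right sides has expectation $\lesssim\sum_tC(t)^2<\infty$.

It remains to bound $\sum_th(t)^\top\Delta(t)$, in which $\Delta(t)$ depends on the future. Put $e=-(\mathcal L\tilde x)_i$ and write $v_i(q)=e(t)+(e(q)-e(t))+\eta_i(q)$. This splits $\sum_{t_1\le t\le q\le t_f}h(t)^\top\Xi(t,q)v_i(q)$ into four parts.

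- The terms with $e(t)$ form a martingale in $t$, with second moment $\lesssim\sum_tC(t)^2$.
- The terms with $e(q)-e(t)$ have total $L^1$ norm $\lesssim\sum_tC(t)^2$, because $\|e(q)-e(t)\|_{L^2}\lesssim C(t)$.
- The terms with $\eta_i(q)$ and $q=t$ have total $L^1$ norm $\lesssim\sum_tc(t)$.
- The terms with $\eta_i(q)$ and $q>t$ form a martingale in $q$. Lemma 2(a) gives $\|\sum_{t_1\le t<q}\Xi(t,q)h(t)\|_{L^4}^2\lesssim qc(q)^2$. Its second moment is therefore $\lesssim\sum_qqc(q)^2\le\sum_tC(t)^2$.

All four bounds are uniform in $t_f$. By Markov's inequality, there is $\epsilon<\infty$ such that, for every $t_f$, the probability that $\mathcal A$ occurs and (19) exceeds $e^\epsilon$ is at most $\delta/2$. Lemma 1 gives (i). ∎

*Proof of (ii).* A function of the transcript is constructed that tends to $-\infty$ under $D$ and to $+\infty$ under $D'$.

**Step 1: a statistic on one window.** Let $D,D'$ differ at agent $i$. After exchanging them if necessary, fix a coordinate in which $S_i'>S_i$. All signals except $\xi$ now refer to that coordinate. Then $b=G_i'-G_i$ is positive and $b\asymp c$.

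Fix $j\in\mathcal N_i$. Put $\nu=\nu_i$ and $w=w_{ji}$, and let $\mathcal L_i$ be row $i$ of $\mathcal L$. Split $\eta_i=\eta^s+\eta^z$, where $\eta^s=\sum_{l\in\mathcal N_i}w_{il}$ has variance $\bar s=\sum_{l\in\mathcal N_i}s_l$. The eavesdropper can compute

$$\hat v=\sum_{l\in\mathcal N_i}(y_{il}+d_{il}-y_{ji})=-\mathcal L_i\tilde x+\eta^s-\nu w.$$

A *window* is an integer interval $W$ of length $L$, together with a function $\Psi:\mathbb Z\to[0,1]$. Both $\Psi$ and $\psi(t)=\Psi(t-1)-\Psi(t)$ must vanish outside $W$, and $|\psi|\le3/L$. Let $t_W=\min W$ and, with sums over $t\in W$,

$$E=\sum c^2,\qquad \hat E=\sum\Psi^2b^2,\qquad \tau=\sum c\le\sqrt{LE},\qquad \Lambda=(1+\|\xi(t_W)\|)^2.$$

Only windows with $LE\lesssim1$ will be used. Define the observable quantities

$$Z=\sum(\psi y_{ji}-\Psi G_i\hat v),\qquad Z'=\sum(\psi y_{ji}-\Psi G_i'\hat v),\qquad V=Z-Z'=\sum\Psi b\hat v.$$

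Under $D$, summation by parts gives $\sum\psi x_i=\sum\Psi G_iv_i$. So $Z$ consists of noise only:

$$Z=\sum\big[(\psi+\nu\Psi G_i)w+\Psi G_i\eta^z\big].\tag{20}$$

Solving (18) from $t_W$ gives

$$V=m+\sum\big[\Psi b(\eta^s-\nu w)-\varphi G\eta\big],\tag{21}$$

where

$$m=-\sum_t\Psi(t)b(t)\mathcal L_i\Pi(t,t_W)\tilde x(t_W),\qquad \varphi(t)=\sum_{q>t}\Psi(q)b(q)\mathcal L_i\Pi(q,t+1).$$

Inside the window, $\Pi=I+O(\tau)$. Hence $\|\varphi\|\lesssim\tau$, and the $j$th entry of $\varphi(t)$ is $-\bar b(t)+O(\tau^2)$, where $\bar b(t)=\sum_{q>t}\Psi(q)b(q)$.

Noise terms at different times are conditionally uncorrelated. At equal times, $w,\eta^s,\eta^z$ are mutually uncorrelated. Among the entries of $\eta$, the variable $w$ is correlated only with $\eta_j$, with covariance $s_i$. Use these facts, Lemma 3(a), and $\tau^2\sum|\psi|c\lesssim\tau^3/L\le\tau E$ in (20) and (21). The result is

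$$\mathbb E_{t_W}V^2=m^2+(\bar s+\nu^2s_i)\hat E+O(\Lambda\tau E),$$

$$\mathbb E_{t_W}[ZV]=\chi-\nu^2s_i\sum\Psi^2bG_i+O(\Lambda\tau E),\qquad \chi:=s_i\sum\psi(\bar bG_j-\nu\Psi b).$$

Under $D'$ the same identities hold with $Z'$ and $G_i'$ in place of $Z$ and $G_i$, and with $m$ computed for $D'$. The constant $\chi$ is unchanged, since $G_j'=G_j$. Now set

$$H=Z^2-Z'^2-2\chi+\nu^2s_i\sum\Psi^2b\,(G_i+G_i').$$

Since $Z^2-Z'^2=2ZV-V^2=2Z'V+V^2$,

$$\mathbb E_{t_W}H=\mp(m^2+\bar s\hat E)+O(\Lambda\tau E),\tag{22}$$

with the minus sign under $D$ and the plus sign under $D'$.

Under $D$, Lemmas 2(a) and 3(a) give $\|Z\|_{L^4|t_W}^2\lesssim\Lambda/L$ and $\|V-m\|_{L^4|t_W}^2\lesssim\Lambda E$. Under $D'$ the same bounds hold with $Z'$. As $E\lesssim1/L$, in both cases

$$\operatorname{Var}(LH\mid\mathcal F_{t_W})\lesssim\Lambda^2L(m^2+E).\tag{23}$$

**Step 2: the test.** Suppose that deterministic windows $W_k$, starting at times $t_k$, satisfy the following under both databases.

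- (W1) $W_k$ ends before $W_{k+2}$ begins, $L_kE_k\to0$, and $\sup_k\Lambda_k<\infty$ a.s.
- (W2) $\sum_{k\le K}L_kE_k\lesssim1+\sum_{k\le K}L_k\hat E_k$.
- (W3) $I_K:=\sum_{k\le K}L_k(m_k^2+\hat E_k)\to\infty$ a.s.

The variables $L_k(H_k-\mathbb E_{t_k}H_k)$ are martingale differences along even $k$ and along odd $k$. By (23), (W1) and (W2), both predictable variations are a.s. $O(1+I_K)$. By Lemma 2(c), both martingales are a.s. $o(I_K)$. Since $\tau_k\to0$, the errors in (22) also contribute $o(I_K)$. Thus

$$\sum_{k\le K}L_kH_k=\mp\sum_{k\le K}L_k(m_k^2+\bar s\hat E_k)+o(I_K)\longrightarrow\mp\infty\quad\text{a.s.}$$

This proves singularity. It remains to construct the windows.

**Step 3: windows when $\limsup\beta_k>0$.** Fix $0<\vartheta<\limsup\beta_k/16$. Take a time $t_1$ after which $c^2<\vartheta$. Call $[t,t+l)$ *admissible* if $l$ is a power of two and $t-2l\ge t_1$. Call it *heavy* if $l\sum_{t\le q<t+l}c(q)^2\ge\vartheta$.

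A quarter of some late dyadic block is admissible and heavy. Choose such an interval $[t,t+l)$ of minimal length, so that $l\ge2$. The tripled interval $W=[t-l,t+2l)$ is a union of six admissible intervals of length $l/2$, none of them heavy. Hence $LE\le36\vartheta$. Let $\Psi$ equal one on $[t,t+l)$ and fall linearly to zero at the first and last points of $W$. Then $L\hat E\gtrsim\vartheta$, with a constant independent of $\vartheta$.

Repeat this construction with $\vartheta/k$ in place of $\vartheta$, each time starting after the previous window. Then $L_kE_k\asymp L_k\hat E_k\asymp1/k$, which gives (W2) and (W3).

If $c\in\ell_1$, Lemma 3(a) bounds $\Lambda_k$ a.s. Otherwise, take the windows so late that $\mathbb E\|\xi(t_k)\|^2\le2^{-k}$ under both databases. In either case (W1) holds.

**Step 4: windows when $\beta_k\to0$.** For large $k$, let $W_k=(2^{k-1},2^{k+1}]$. Let $\Psi_k$ be the piecewise linear hat function with peak one at $2^k$ and zeros at $2^{k-1}$ and $2^{k+1}$.

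Here $c\in\ell_2$ and $L_kE_k\lesssim\beta_{k-1}+\beta_k+\beta_{k+1}$, so (W1) holds. On $[2^k,2^{k+1}]$ one has $\Psi_k+\Psi_{k+1}=1$. Therefore $\beta_k\lesssim L_k\hat E_k+L_{k+1}\hat E_{k+1}$, and (W2) follows because $\beta_k$ is bounded.

For (W3), put $\hat c_k=\sum_t\Psi_k(t)c(t)$ and write

$$m_k=-p_k^\top\,\Pi(t_k,t_*)^{-1}\tilde x(t_k),\qquad p_k^\top=\Big(\sum_t\Psi_k(t)b(t)\mathcal L_i\Pi(t,t_k)\Big)\Pi(t_k,t_*).$$

Since $\Pi(t,t_k)=I+O(\tau_k)$, the deterministic vectors $p_k$ satisfy $\|p_k\|\gtrsim\hat c_ke^{-M_0U(t_k)}$ for large $k$.

Suppose that $\sum_kL_k\|p_k\|^2<\infty$. As $U(t_k)=o(k)$, the $\hat c_k$ would decay geometrically. Then $U$ would be bounded, and so $\sum_k2^k\hat c_k^2<\infty$. But

$$2^{k/2}C(2^k)\le\sum_{l\ge k}2^{-(l-k)/2}\,2^{l/2}\hat c_l.$$

Young's inequality would give $\sum_k2^kC(2^k)^2<\infty$, and hence $\sum_tC(t)^2<\infty$, contrary to the hypothesis. Therefore $\sum_kL_k\|p_k\|^2=\infty$.

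Along a deterministic subsequence of $K$, the matrices $\sum_{k\le K}L_kp_kp_k^\top\big/\sum_{k\le K}L_k\|p_k\|^2$ converge to some $\Sigma\succeq0$ of trace one. By Lemma 3(b), along that subsequence,

$$\frac{\sum_{k\le K}L_km_k^2}{\sum_{k\le K}L_k\|p_k\|^2}\longrightarrow(x^\sharp)^\top\Sigma\,x^\sharp>0\quad\text{a.s.}$$

This gives (W3) and completes (ii). ∎

**Corollary 2.** Under the assumptions of Theorem 3, suppose that two distinct adjacent databases exist. Then no choice of $c$ gives the penalty mechanism both $\xi(t)\to0$ in mean square and $(\epsilon,\delta)$-DP with $\epsilon<\infty$ and $\delta<1$.

*Proof.* If $c\notin\ell_1$, Theorem 3(ii) applies. If $c\in\ell_1$, then $\xi(\infty)\ne0$ a.s. by Lemma 3(c). ∎

In [1] this conflict is inferred by comparing two sufficient conditions. Corollary 2 proves it for the penalty mechanism, and Corollary 1 shows that a different controller removes it.

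**Remark 2.** Theorem 3(i) gives no explicit value of $\epsilon$, and the constants in Theorem 2 are not optimised. Both results remain true if the eavesdropper also records an independent copy $x_j(t)+\mathcal N(0,s_jI)$ on each link. The copies are simply appended to $y(t)$ in the proofs, and $\mu$ is multiplied by $\sqrt2$. The proof of Theorem 3(ii) does use the fact that the eavesdropper and the receiver share the transmitter noise.

## IV. Illustrative Examples

The examples are analytical consequences of Theorem 3 and Lemma 3, under the assumptions of Corollary 2.

**Example 1 (power laws).** Since $\mathcal Q^{-1}(\delta_t')\to\infty$, condition (1) forces $\sqrt c\in\ell_1$. For nonincreasing $c$ this implies $c(t)=o(t^{-2})$, so Theorem 3(i) covers every such sequence. For $c(t)=c_0(t+1)^{-p}$, the classification is as follows.

| Exponent | $\xi\to0$ in mean square | Infinite-horizon DP | Allowed by (1) |
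|---|---|---|---|
| $0<p\le1$ | yes | no | no |
| $1<p\le3/2$ | no | no | no |
| $3/2<p\le2$ | no | yes | no |
| $p>2$ | no | yes | yes |

**Example 2 (condition (1) is not sufficient in general).** Let $c(4^k)=2^{-k}$ for $k\ge1$, and let $c(t)=2^{-t}$ at all other times. Take $\delta_t'$ proportional to $(t+2)^{-2}$. Then (1) holds, because $\sum_k2^{-k/2}\sqrt k<\infty$.

However, $C(t)\ge2^{-k}$ for $4^{k-1}<t\le4^k$, so $\sum_tC(t)^2=\infty$. The transcript laws are singular for this sequence and for every positive multiple of it. The infinite-horizon claim of [1, Theorem 2] therefore fails here, when read as a statement about the intercepted signals.

The composition step in [1] treats $x_i(t)$ as common to both databases, although only a noisy copy of it is released. During the long quiet periods of this example, the eavesdropper averages that noise away and measures each move.

## V. Conclusion

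For $\alpha\le2$ and positive vanishing $c$, the penalty mechanism is private over an infinite horizon exactly when the tail sums of $c$ are square summable. It can therefore never combine privacy with exact convergence. The obstruction lies in the controller. With a public bounding box and any $\alpha>1$, a filtered reference lets the same channel deliver exact formation and an arbitrarily small budget. Explicit budgets for the penalty mechanism, its threshold for $\alpha>2$, and adversaries that control some of the agents are not treated here.

## Appendix: Proof of Lemma 3

(a) The error obeys $\xi(q+1)=(I-BG(q)B^\top)\xi(q)+BG(q)\eta(q)$ and stays in the range of $B$. On that range the symmetric matrix $BG(q)B^\top$ has eigenvalues of order $c(q)$. For large $q$, the first matrix therefore has norm at most $1-\iota c(q)$ there, for some $\iota>0$.

Since $\alpha\le2$, (3) gives $\|\eta(q)\|_{L^4|q}\lesssim1+\|\xi(q)\|$. Fix $p\in\{2,4\}$ and put $F(q)=\|\xi(q)\|_{L^p|t}^2$ for $q\ge t$. For large $q$, Lemma 2(a) gives

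$$F(q+1)\le(1-\iota c(q))^2F(q)+Mc(q)^2(1+F(q))\le(1-\iota c(q))F(q)+Mc(q)^2.\tag{24}$$

Each of the finitely many earlier steps changes $1+F$ by at most a constant factor. Hence $F(q)\lesssim1+F(t)$, which proves the moment bound.

If $c\in\ell_2$, apply Lemma 2(b) to (24) with $p=2$ and $q=t$. If $c\notin\ell_1$, take $t=0$. For each $\varepsilon_0>0$, (24) eventually gives $(F(q+1)-\varepsilon_0)_+\le(1-\iota c(q))(F(q)-\varepsilon_0)_+$. Hence $F(q)\to0$.

(b) Either hypothesis implies $\sum_tc(t)^2e^{2M_0U(t+1)}<\infty$. By (18), $\Pi(t,t_*)^{-1}\tilde x(t)$ is a martingale with increments $\Pi(t+1,t_*)^{-1}G(t)\eta(t)$. It is bounded in $L^4$, so it converges a.s. and in $L^4$.

Fix a vector $u\ne0$ and a scalar $u_0$, and put $P=u^\top x^\sharp-u_0$. Then

$$P=\mathbb E_tP+\sum_{q\ge t}k(q)^\top\eta(q),$$

with deterministic, nonzero, square-summable vectors $k(q)$. Let $R_t^2=(\mathbb E_tP)^2+\sum_{q\ge t}\|k(q)\|^2>0$.

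The conditional covariance of $\eta(q)$ is at least $(\min_js_j)I$, so $\mathbb E_tP^2\gtrsim R_t^2$. Part (a) and Lemma 2(a) give $\mathbb E_tP^4\lesssim(1+\|\xi(t)\|)^4R_t^4$. By Cauchy–Schwarz,

$$\mathbb P(P\ne0\mid\mathcal F_t)\ge\frac{(\mathbb E_tP^2)^2}{\mathbb E_tP^4}\gtrsim(1+\|\xi(t)\|)^{-4}.$$

The right side stays away from zero a.s., because $c\in\ell_2$. By Lévy's zero–one law, the left side converges a.s. to $\mathbf 1_{\{P\ne0\}}$. Hence $P\ne0$ a.s.

(c) If $c\in\ell_1$, then $\Pi(t,t_*)$ converges to an invertible matrix. By (b), each coordinate of $x(t)$ converges a.s., and its limit gives zero mass to affine hyperplanes. Each of the events $x_i(\infty)=x_j(\infty)$ and $\xi(\infty)=0$ forces this limit into such a hyperplane. ∎
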